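# A Cube-Root Threshold for Identifying Zero-inflated Compositions at Fixed Sequencing Depth in Nonparametric Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero in a table of microbial counts may mean that a species is absent or that it was missed. The counts of a single species at fixed depth cannot separate the two cases without distributional assumptions. We determine when the joint counts can. We consider infinitely many species whose abundances are independent given a latent state. All distributions are left unspecified, apart from moment and nondegeneracy conditions. The scale $\sigma_i$ of the $i$th species is nonincreasing, with $\sigma_{2i}/\sigma_i$ bounded below. If $\sum_i\sigma_i^{1/3}=\infty$, then within this class the distribution of three reads from a sample determines the entire law of the composition, including the probability of every pattern of structural zeros. Two reads do not suffice. If the series converges, then at every finite depth the class contains two models with the same count distribution and different probabilities of absence. The conditions hold for the mixed effects model of Ren et al. with Pitman–Yor weights in place of Dirichlet weights. Its link may be any monotone threshold function of polynomial growth, and its factors may have any distribution with finite moments. The series then diverges exactly when the discount is at least $1/3$. We derive consequences for covariates' effects and posterior consistency, but no rates of estimation.

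## 1 Introduction

Sequencing reports a finite number of reads from each microbial community, and many species receive none. Separating true absence from failure to detect is a basic task in the analysis of these data, and conclusions can depend on how it is done (Silverman et al., 2020). Many joint models for counts therefore put positive probability on exact zeros in the underlying composition (Ren et al., 2017; Koslovsky, 2023; Menezes et al., 2026; Tang et al., 2026).

These models specify the residual distribution parametrically. Ren et al. (2017) multiply a species weight $\sigma_i$ by the squared positive part of a Gaussian mixed effects predictor, and then normalize. Their identifiability result uses this form, and it holds at a depth that may depend on the two parameter values being compared. It leaves open whether the information about zeros comes from the counts or from the assumed distribution. For a single species the answer is discouraging. At depth $n$ its count reveals only $n$ moments of its relative abundance, and these do not in general determine the mass at zero. Link (2003) discusses a closely related obstruction in capture–recapture studies.

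The theory of grouped observations gives positive results for other models. A mixture of $m$ compositions is identified by $2m-1$ reads, and by three reads when the components are linearly independent (Allman et al., 2009; Vandermeulen and Scott, 2019; see also Wei and Nguyen, 2022). Dirichlet admixtures of $K$ topics require $2K$ reads in general (Nguyen and Ho, 2026). The closest nonparametric result is due to Bergenstråhle et al. (2026). They show that four reads identify the law of a composition $P$ if affine functions of $P$ are dense in its $L^2$ space. This condition fails as soon as $P_1$ can take three values given $P_3,P_4,\ldots$, which is the usual situation when each species has its own noise. Kotlarski (1967) does recover independent noise distributions, but from exactly observed ratios, which correspond to infinite depth.

We allow both an unknown latent distribution and an unknown noise distribution for every species. Under the regularity conditions of Section 2, the smallest depth that identifies this class is

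$$
3\quad\text{if }\ \sum_i\sigma_i^{1/3}=\infty,\qquad\qquad \infty\quad\text{if }\ \sum_i\sigma_i^{1/3}<\infty .
$$

In the first case the third moments of $P$ determine all its moments within the class. The information comes from normalization. All species share one denominator, and reads from rare species reveal its negative moments. The series decides whether these moments suffice.

Section 2 defines the model and states the theorem. Section 3 treats covariates' effects, posterior inference and finite communities. Section 4 constructs the indistinguishable models, and Section 5 discusses limitations. The identification proof is in the Supplementary Material.

## 2 Sampling model

We first define a nonparametric class of random compositions. We then show that it contains mixed effects models with unknown links, and state the main result. The letters $c$ and $C$ denote positive constants that may change between lines, and $\mathrm i$ is the imaginary unit.

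### 2.1 Normalized abundances with latent factors

The species are labelled $1,2,\ldots$. Each sample has a latent state $Y$, with law $\mu$ on a standard Borel space. Given $Y$, the abundances $A_1,A_2,\ldots\ge0$ are independent. The composition is

$$
P_i=A_i/T,\qquad T=\sum_iA_i\in(0,\infty). \tag{1}
$$

Given $P$, reads are independent draws from $P$. The *$n$-read law* is the array of probabilities $E(P_{i_1}\cdots P_{i_n})$. It is what unlimited independent samples of depth $n$ reveal, and it determines the laws at smaller depths.

A *profile* is a positive, nonincreasing, summable sequence $\sigma$ with $\inf_i\sigma_{2i}/\sigma_i>0$. Put $N(x)=\#\{i:\sigma_ix\ge1\}$. Iterating the last condition gives, for some $a>0$,

$$
\sigma_k\ge c\,(i/k)^a\sigma_i\quad(k\ge i),\qquad N(x)\ge c\,x^{1/a}\quad(x\text{ large}). \tag{2}
$$

Following Griffin and Leisen (2017), we call $M_i=A_i/\sigma_i$ the score of species $i$. Let $c_{r,i}(y)$ be its $r$th cumulant given $Y=y$. The upper and lower densities of a set $S$ of species are the upper and lower limits of $|S\cap[1,k]|/k$.

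The class $\mathcal M(\sigma)$ consists of the models satisfying the following conditions.

**(R1) Moments.** The variables $E(T\mid Y)$, $1/T$ and all but finitely many $M_i$ have finite moments of all orders. For each $p$, the upper density of $\{i:EM_i^p>C\}$ tends to zero as $C\to\infty$.

**(R2) Residual variation.** For almost every $y$ there is $\delta>0$ such that
$$\{i:\operatorname{var}(M_i\mid y)\ge\delta,\ E(M_i^3\mid y)\le1/\delta\}$$
has positive lower density.

**(R3) Pervasiveness.** For each $r\ge1$, $p>1$ and nonzero $h\in L^p(\mu)$, there is $\delta>0$ such that
$$\{i:|E\{h(Y)c_{r,i}(Y)\}|\ge\delta\}$$
has positive upper density.

A model is *regular* if it belongs to $\mathcal M(\sigma)$ for some profile. Condition (R3) is a completeness assumption in the spirit of Hu and Schennach (2008). Without latent factors it says that, for each $r$, a positive fraction of species have an $r$th cumulant bounded away from zero. Different species need not have related score distributions.

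The class is unchanged if each $\sigma_i$ is multiplied by a factor bounded above and away from zero. It is also preserved by relabellings that change each index by a bounded factor. Thus the labels need only rank the species roughly by abundance.

### 2.2 Fixed effects

For a sample with covariates $w\in\mathbb R^L$, consider

$$
A_i=\sigma_i\,g(Q_i)\,W_i,\qquad Q_i=\langle X_i,Y\rangle+\langle v_i,w\rangle+\epsilon_i. \tag{3}
$$

Here $Y\in\mathbb R^K$ has any law with finite moments of all orders, and the $\epsilon_i$ are standard normal. The $W_i$ are positive and identically distributed, with finite moments of all orders. All these variables are independent. The link $g$ is nondecreasing and of at most polynomial growth. It vanishes on $(-\infty,0]$ and is positive elsewhere.

Ren et al. (2017) take $g(x)=x_+^2$ and $W_i=1$. Their identifiability analysis fixes the sample vectors and integrates over the $X_i$. We instead fix the species parameters and regard samples as draws from a population.

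Call the loadings $\theta_i=(X_i,v_i)$ *spread* if two conditions hold. First, $k^{-1}\sum_{i\le k}\|\theta_i\|^p$ is bounded in $k$ for every $p$. Second, every nonempty open subset of $\mathbb R^{K+L}$ contains $\theta_i$ for a set of indices of positive lower density. Independent standard Gaussian loadings are almost surely spread.

**Proposition 1.** *If $\sigma$ is a profile, the loadings are spread and $w\ne0$, then model (3) belongs to $\mathcal M(\sigma)$.*

The proof is in Section S2. No further assumption on the link is needed, because the zeros themselves imply (R3).

### 2.3 Identifiability

Counts cannot detect a relabelling of the latent state, or a common rescaling of the abundances that depends on it. We call two models *equivalent* if they differ only in these ways. Precisely, there must be an isomorphism $\iota$ of the latent probability spaces, up to null sets, and a positive function $t$, such that the law of $\tilde A$ given $\tilde Y=\iota(y)$ is the law of $t(y)A$ given $Y=y$.

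**Theorem 1.** *Let $\sigma$ be a profile.*

*(a) Suppose $\sum_i\sigma_i^{1/3}=\infty$. If a model in $\mathcal M(\sigma)$ and another regular model, with any profile and latent space, have the same three-read law, then they are equivalent. In particular, they give the same law to $P$ and to the set of absent species.*

*(b) Suppose $\sum_i\sigma_i^{1/3}<\infty$. For every $n$, there are two models in $\mathcal M(\sigma)$ with the same $n$-read law and different values of $\Pr(P_1=0)$.*

*(c) In either case, there are two models in $\mathcal M(\sigma)$ with the same two-read law and different values of $\Pr(P_1=0)$.*

For $\sigma_i=i^{-\gamma}$ with $\gamma>1$, part (a) applies exactly when $\gamma\le3$. The ranked Pitman–Yor weights with discount $d\in(0,1)$ are almost surely asymptotic to a positive multiple of $i^{-1/d}$ (Pitman, 2006, Section 3.3). They therefore form a profile, and the series diverges exactly when $d\ge1/3$.

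The proof starts from the latent gamma variable of James et al. (2009), which Ren et al. use for posterior simulation. Define

$$
\varphi_i(u\mid y)=E(e^{-uA_i}\mid y),\qquad \Lambda=\prod_i\varphi_i,\qquad \kappa_i(y,u)=-u\,\partial_u\log\varphi_i(u\mid y),
$$

$$
\pi_y(du)=\Lambda(u\mid y)\frac{du}{u},\qquad \pi(dy,du)=\mu(dy)\pi_y(du),\qquad m_r(y)=\int u^r\,d\pi_y .
$$

Since $(n-1)!\,T^{-n}=\int_0^\infty u^{n-1}e^{-uT}du$, we have $m_r=(r-1)!\,E(T^{-r}\mid y)$. For distinct species, the same identity gives

$$
(n-1)!\,E(P_{i_1}\cdots P_{i_n})=\int\kappa_{i_1}\cdots\kappa_{i_n}\,d\pi. \tag{4}
$$

Two informal observations, for the case without latent factors, explain the argument of Section S1.

1. *Rare species reveal moments.* For large $i$, $\kappa_i=c_{1,i}\sigma_iu-c_{2,i}(\sigma_iu)^2+\cdots$. Removing leading terms one at a time in (4) gives the integrals of $\Lambda$ and $\kappa_k\Lambda$ against powers of $u$. This holds for abundant species $k$ as well as rare ones.

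2. *Moments determine the transforms above a threshold.* The Cauchy transform of a function on $(0,\infty)$ lives on a sector of opening $2\pi$. If the function is a Laplace transform, the sector extends by $\pi/2$ on each side. The cube root maps this sector of opening $3\pi$ to a half-plane, and the uniqueness condition there is $\sum\sigma_i^{1/3}=\infty$.

## 3 Covariates' effects and posterior inference

Theorem 1 identifies the parameters of a mixed effects model without knowledge of the link, the number of factors or their distribution.

**Corollary 1.** *Consider two models of the form (3) with $W_i=1$, centered factors, spread loadings and profiles $\sigma,\tilde\sigma$, where $\sum\sigma_i^{1/3}=\infty$. Suppose their three-read laws agree at covariate values forming a basis of $\mathbb R^L$. Then $v_i=\tilde v_i$ for all $i$, and the random effects $(\langle X_i,Y\rangle)_{i\ge1}$ have the same joint law in both models. Moreover, $\sigma\propto\tilde\sigma$, and $g\propto\tilde g$ almost everywhere.*

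*Proof.* Fix one of the covariate values and put $\eta_i(y)=\langle X_i,y\rangle+\langle v_i,w\rangle$. The models are equivalent by Proposition 1 and Theorem 1. We have $\Pr(A_i>0\mid y)=\Phi(\eta_i(y))$, where $\Phi$ is the standard normal distribution function. Hence $\eta_i=\tilde\eta_i\circ\iota$ for all $i$. Taking expectations identifies $\langle v_i,w\rangle$, and centering identifies the law of the random effects.

For almost every $y$, the variables $t(y)\sigma_ig(\eta_i(y)+\epsilon)$ and $\tilde\sigma_i\tilde g(\eta_i(y)+\epsilon)$ have the same law. Both are nondecreasing functions of $\epsilon$, so they agree almost surely. Thus $t(y)\sigma_ig=\tilde\sigma_i\tilde g$ almost everywhere, for every $i$. ∎

The next result follows the argument of Doob (1949).

**Corollary 2.** *Let a standard Borel space index regular models whose profiles satisfy $\sum\sigma_i^{1/3}=\infty$. Suppose the law $G_\vartheta$ of $P$ is measurable in the index $\vartheta$, and place any prior on $\vartheta$. Observe independent samples with fixed depths $n_j\ge3$. Let $\psi$ be a real Borel functional, such as $\psi(G)=G(P_i=0)$. Then, for prior-almost every true value $\vartheta_0$, the posterior law of $\psi(G_\vartheta)$ converges almost surely to the point mass at $\psi(G_{\vartheta_0})$ as the number of samples grows.*

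*Proof.* Counts are sufficient for the ordered reads, so we may suppose the reads are observed. By the strong law, the three-read law is almost surely a function of the infinite data sequence. By Theorem 1, $\psi(G_\vartheta)$ is constant on the level sets of the map from $\vartheta$ to the three-read law. On a standard Borel space, a Borel function that is constant on the level sets of a Borel map is a Borel function of that map (Blackwell, 1956). Hence $\psi(G_\vartheta)$ is almost surely a measurable function of the data. Apply martingale convergence to the posterior probabilities of intervals with rational endpoints. ∎

Data analyses retain finitely many species. The *$I$-species version* of a model normalizes $A_1,\ldots,A_I$, with any fixed convention when they all vanish.

**Corollary 3.** *Consider a family of regular models whose profiles satisfy $\sum\sigma_i^{1/3}=\infty$, and whose laws of $(A_i)$ form a weakly compact set of measures on $\ell^1$. For every $\varepsilon>0$ there are $I_0$ and $\delta>0$ with the following property. If $I\ge I_0$ and the $I$-species versions of two members have three-read laws within $\delta$ in total variation, then their laws of $P$ are within $\varepsilon$ in Prokhorov distance.*

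*Proof.* Otherwise there are counterexamples with $I\to\infty$ and $\delta\to0$. Along a subsequence, their abundance laws converge to those of two members of the family. If $a_k\to a\ne0$ in the positive cone of $\ell^1$ and $I_k\to\infty$, the normalized truncations of $a_k$ converge to the normalization of $a$. Hence the laws of $P$ converge, and so do the three-read probabilities. The two limits have the same three-read law and different laws of $P$, contradicting Theorem 1. ∎

## 4 Communities that the counts cannot distinguish

### 4.1 Any finite depth

The following result requires only that the cube roots be summable. It therefore also covers Dirichlet process weights, which decay too quickly to form a profile.

**Proposition 2.** *Let $n,D\ge1$ be integers, and let $\sigma_3,\sigma_4,\ldots>0$ satisfy $\sum\sigma_i^{1/3}<\infty$. There are laws $F,F'$ on $[0,\infty)$, with finite means and $F\{0\}\ne F'\{0\}$, that have the following property.*

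*Let $B_3,B_4,\ldots\in\{0,\ldots,D\}$ have any joint law under which they are almost surely not all zero. Given these, let $A_3,A_4,\ldots$ be independent gamma variables with shapes $B_i$ and scales $\sigma_i$, where shape zero means $A_i=0$. Let $(A_1,A_2)$ be independent of all these variables. Then the choices $(A_1,A_2)\sim F'\otimes F$ and $(A_1,A_2)\sim F\otimes F'$ give the same $n$-read law.*

Thus the counts cannot even tell which of two species is absent more often. The construction combines Stieltjes' functions with vanishing moments and the Blaschke products familiar from Müntz's theorem.

*Proof.* Choose $\tau>1$ with $\tau\sigma_i\ne1$ for all $i\geq 3$. Put $s_2=1$ and $s_i=\sigma_i^{1/3}$ for $i\ge3$.

**1. An annihilating function.** Define

$$
b(\zeta)=\frac{\zeta^{3n+1}}{(1+\zeta)^{6n+7}}\prod_{i\ge2}\left(\frac{1-s_i\zeta}{1+s_i\zeta}\right)^{D+3n},
\qquad
\ell(u)=\frac{b(e^{-\mathrm i\pi/3}u^{1/3})-b(e^{\mathrm i\pi/3}u^{1/3})}{2\pi\mathrm i\,(u+\tau)}.
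$$

The product converges because $\sum s_i<\infty$. The function $\ell$ is holomorphic for $|\arg u|<\pi$ and real for $u>0$. We claim that

$$
|\ell(u)|\le C\min(|u|^{n+1/3},|u|^{-n-3})\,e^{(\operatorname{Re}u)_-}\qquad(|\arg u|\le3\pi/4), \tag{5}
$$

where $x_-=\max(-x,0)$. For these $u$, both arguments $\zeta$ of $b$ satisfy $|\arg\zeta|\le7\pi/12$, so $|1+s\zeta|\ge c(1+s|\zeta|)$ for $s>0$. The identity

$$
\left|\frac{1-s\zeta}{1+s\zeta}\right|^2=1-\frac{4s\operatorname{Re}\zeta}{|1+s\zeta|^2}
$$

bounds the product by $\exp\{C(\operatorname{Re}\zeta)_-\}$. Also $(\operatorname{Re}\zeta)_-\le|u|^{-2/3}(\operatorname{Re}u)_-$. This proves (5).

Let $R$ be rational, with no pole on $[0,\infty)$ and $R(z)=O(|z|^n)$ at infinity. Integration around the boundary of $\mathbb C\setminus[0,\infty)$ gives

$$
\int_0^\infty\ell(u)R(u)\,du=\sum\operatorname{Res}\frac{b((-z)^{1/3})R(z)}{z+\tau}. \tag{6}
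$$

Put $\xi(u)=\int_0^u\ell$. Taking $R=1$ shows that $\xi(\infty)=b(\tau^{1/3})\ne0$.

**2. Its inverse Laplace transform.** Let $f(x)=(2\pi)^{-1}\int_{\mathbb R}\ell(\mathrm it)e^{\mathrm itx}dt$. This function is real. By (5) it has a bounded derivative, and closing the contour to the right shows that it vanishes for $x\le0$.

As $u\to0$ we have $\ell(u)\sim\gamma u^{n+1/3}$, where $\gamma=-\sin\{(n+1/3)\pi\}/(\pi\tau)\ne0$. For $x\ge2$, bound (5) lets us move the contour to the rays $\arg u=\pm3\pi/4$. Substituting $v=xu$, dominated convergence and Hankel's formula give

$$
x^{n+4/3}f(x)\longrightarrow\gamma/\Gamma(-n-1/3)\ne0 .
$$

So $f$ is integrable, and by Fourier inversion its Laplace transform is $\ell$. The function $\rho(x)=f(x)/x$ is bounded and has a finite first absolute moment. It has constant sign on some interval $[x_0,\infty)$, and its Laplace transform is $\xi(\infty)-\xi(u)$.

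**3. The two laws.** Let $F$ have Laplace transform

$$
\varphi(u)=\left(\frac{1+u/\tau}{1+u}\right)^n.
$$

This is the law of a sum of $n$ independent zero-inflated exponential variables. It has an atom $\tau^{-n}$ at zero. Its density $p(x)$ on $(0,\infty)$ is $e^{-x}$ times a polynomial with positive coefficients. Consequently $F([x-x_0,x])\le Cp(x)$ for all $x>0$.

Define $F'=\{1+\varepsilon\xi(\infty)\}F-\varepsilon F*\rho$, choosing the sign of $\varepsilon\ne0$ so that $-\varepsilon\rho\ge0$ on $[x_0,\infty)$. The density of $F'$ on $(0,\infty)$ is at least

$$
\{1+\varepsilon\xi(\infty)\}p(x)-|\varepsilon|\,\|\rho\|_\infty F([x-x_0,x]).
$$

Thus $F'$ is a positive measure for small $|\varepsilon|$. Its Laplace transform is $\varphi(1+\varepsilon\xi)$, so its total mass is one. Its mean is finite, and $F'\{0\}=\tau^{-n}\{1+\varepsilon\xi(\infty)\}\ne F\{0\}$.

**4. Equality of the read laws.** Fix multiplicities $n_i$ with sum $n$. If $A_1,A_2$ have transforms $\varphi_1,\varphi_2$, then

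$$
(n-1)!\,E\prod_iP_i^{n_i}=(-1)^{n_1+n_2}\int_0^\infty u^{n-1}\varphi_1^{(n_1)}\varphi_2^{(n_2)}G\,du,
\qquad G(u)=E\prod_{i\ge3}A_i^{n_i}e^{-uA_i}.
$$

Subtract the expressions for the two models and apply Leibniz's rule. The terms in which $\xi$ is not differentiated cancel. It remains to show that

$$
\int_0^\infty\ell^{(j)}\,u^{n-1}\varphi^{(k)}\varphi^{(l)}G\,du=0\qquad(j+k+l\le n-1). \tag{7}
$$

By (5) and Cauchy's estimates, $|\ell^{(j)}(u)|\le Cu^{-j}\min(u^{n+1/3},u^{-n-3})$ for $u>0$. By dominated convergence we may truncate the product in $G$ at a large index $I$. Conditioning on the $B_i$, we may then replace $G$ by

$$
G_I(u)=\prod_{3\le i\le I}(1+\sigma_iu)^{-B_i-n_i}.
$$

Integrate by parts $j$ times. The boundary terms vanish, and (7) becomes $\pm\int\ell R$ with $R=(u^{n-1}\varphi^{(k)}\varphi^{(l)}G_I)^{(j)}$.

The poles of $R$ lie at the points $-s_i^{-3}$. Each has order at most $D+3n$ times the number of indices $i\ge2$ giving that point, so the zeros of $b$ cancel it. At $-\tau$, the function $R$ vanishes to order at least $2n-j-k-l\ge1$. There are therefore no residues in (6), and (7) follows. ∎

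To obtain Theorem 1(b), take $B_i=1$ and no latent factor. The scores for $i\ge3$ are standard exponential, with cumulants $(r-1)!$, so (R2) and (R3) hold. Lemma 1(iii) below gives the moments of $1/T$, and the rest of (R1) is immediate.

The same $F$ and $F'$ work when $B_i$ is set to zero for $i>I$, for any $I\ge3$. Hence Corollary 3 fails when the series converges, even for a family of two models. We may also take $B_i=\mathbb I(Q_i>0)$, which gives species $3,4,\ldots$ the dependent zero pattern of Ren et al. (2017).

### 4.2 Two reads

We now prove Theorem 1(c). Let $Y$ be uniform on $\{1,2,3\}$, and write $i=3(k-1)+l$ with $l\in\{1,2,3\}$. Given $Y=y$, let $A_i$ be $\sigma_{3k}$ times the sum of a Poisson$(V_{l,y})$ number of independent standard exponential variables. Compare the matrices

$$
V=\mathbf 1\mathbf 1^\top+\mathrm I,\qquad \tilde V=\tfrac53\mathbf 1\mathbf 1^\top-\mathrm I .
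$$

Both are symmetric and invertible, with positive entries and row sums $4$. Both have square $5\,\mathbf 1\mathbf 1^\top+\mathrm I$. Since $c_{r,i}(y)=r!(\sigma_{3k}/\sigma_i)^rV_{l,y}$, conditions (R2) and (R3) hold. Condition (R1) follows as in Section 4.1.

Put $e_k(u)=\sigma_{3k}u/(1+\sigma_{3k}u)$. In both models $\Lambda=\exp(-4\sum_ke_k)$ for every $y$, while $\kappa_i=V_{l,y}\,ue_k'(u)$. By (4), the models agree on $EP_i$ and on $EP_iP_j$ for $i\ne j$. They then agree on $EP_i^2=EP_i-\sum_{j\ne i}EP_iP_j$. Their probabilities of absence are

$$
(e^{-2}+2e^{-1})/3\approx0.290\qquad\text{and}\qquad(e^{-2/3}+2e^{-5/3})/3\approx0.297. \qquad ∎
$$

## 5 Discussion

Within the regular class, the tail of rare species decides whether structural zeros are identifiable at fixed depth. This is true even for the zeros of the most abundant species. When the tail is heavy enough, three reads determine the law of the composition and no parametric form is needed. When it is lighter, no finite depth identifies the class.

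The results have several limits. Part (b) concerns the class as a whole. It does not say that every model with a light tail is unidentified, or that a parametric subfamily such as that of Ren et al. is. Part (a) compares regular models with each other, and not with arbitrary laws on the simplex. Representations in which species are rare because their gamma shapes are small, as in the hierarchical Dirichlet process, violate (R2).

Finally, the theorem is not a recommendation to sequence at depth three. Its proof uses arbitrarily rare species and analytic continuation, and we expect the inversion to be severely ill-conditioned. Finding rates in terms of depth, sample size and number of species remains open.

## Supplementary Material

### S1 Identifiability with general latent factors

Write $\mathcal R=\bigcap_{1\le p<\infty}L^p(\mu)$ and $\mathcal L=\bigcap_{1\le p<\infty}L^p(\pi)$. Both spaces are closed under multiplication. We prove three lemmas and then Theorem 1(a).

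**Lemma 1.** *A model in $\mathcal M(\sigma)$ has the following properties.*

*(i) For $r\geq1$, the functions $m_r$, $1/m_r$ and the entries of the inverse of $(m_{s+t})_{1\le s,t\le r}$ belong to $\mathcal R$. The functions $\kappa_i$ and $f(y)u^r$, for $f\in\mathcal R$, belong to $\mathcal L$.*

*(ii) Whenever the moment on the right is finite,*

$$
\left|\kappa_i-\sum_{s=1}^r\frac{(-1)^{s-1}}{(s-1)!}c_{s,i}(y)(\sigma_iu)^s\right|\le C_r(\sigma_iu)^{r+1}E(M_i^{r+1}\mid y).
$$

*(iii) For almost every $y$ there are $c,C$ such that, for all $k$ and $\operatorname{Re}z\ge0$,*

$$
\prod_{i\ne k}|\varphi_i(z\mid y)|\le Ce^{-cN(|z|)}.
$$

*Of the three regularity conditions, part (iii) uses only (R2).*

*Proof.* (i) Conditional Jensen's inequality and (R1) give $m_r\in\mathcal R$. Put $\bar T=E(T\mid y)$. Then $\Lambda\ge e^{-u\bar T}$, so $m_r\ge(r-1)!\,\bar T^{-r}$. For the same reason, $(m_{s+t})$ dominates $((s+t-1)!\,\bar T^{-s-t})$ as a quadratic form. Its determinant is therefore at least $c\bar T^{-r(r+1)}$, and Cramer's rule applies.

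For integer $p\geq1$ we have $\int|fu^r|^pd\pi=E(|f|^pm_{rp})<\infty$. Concavity of $-\log\varphi_i$ gives $0\le\kappa_i\le uE(A_i\mid y)\le u\bar T$.

(ii) Fix $y$, rescale so that $E(M_i^{r+1}\mid y)=1$, and put $x=\sigma_iu$. For $x\le1/2$ the transform $E(e^{-xM_i}\mid y)$ is at least $1/2$. The derivatives of its logarithm through order $r+1$ are then bounded, and Taylor's theorem gives the claim. For $x>1/2$, use $0\le\kappa_i\le x$ and $|c_{s,i}|\le C_r$.

(iii) Call a species *good* if it lies in the set in (R2). By Cauchy–Schwarz, a good species has $c_{1,i}\ge\delta^3$. Uniformly over good species, as $s\to0$ with $x=\operatorname{Re}s\ge0$,

$$
\log|E(e^{-sM_i}\mid y)|=-\tfrac12c_{2,i}|s|^2-x(c_{1,i}-c_{2,i}x)+O(|s|^3).
$$

This is at most $-c|s|^2$ for $|s|\le s_0$, where $0<s_0\le1$ is fixed.

Let $j=N(|z|/s_0)\ge N(|z|)$. For a suitable $C$ and all large $|z|$, the interval $(j,Cj]$ contains at least $j+1$ good species. By (2), each satisfies $cs_0\le\sigma_i|z|<s_0$. Each therefore contributes a factor of at most $e^{-c}$, and all other factors are at most one. ∎

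The next lemma is a quasianalyticity statement. Its last step is the classical argument behind Watson's uniqueness theorem for sectors; see Korenbljum (1966).

**Lemma 2.** *Let $\sigma$ be a profile with $\sum\sigma_i^{1/3}=\infty$. Let $h$ be continuous on $\operatorname{Re}z\ge0$ and holomorphic in the interior, with $|h(z)|\le Ce^{-cN(|z|)}$. If $\int_0^\infty u^rh(u)\,du=0$ for every integer $r\ge0$, then $h=0$.*

*Proof.* First, there is $C_1$ such that

$$
\sup_{x>0}x^re^{-cN(x)/2}\le(C_1/\sigma_r)^r\qquad(r\ge1). \tag{8}
$$

This is clear for $x<1/\sigma_r$. Otherwise $j=N(x)\ge r$, and (2) gives $x<1/\sigma_{j+1}\le C(j/r)^a/\sigma_r$. Now use that $t^ae^{-ct/2}$ is bounded. For $r=0$ we read the right side of (8) as one.

The Mellin transform $H(s)=\int_0^\infty u^{s-1}h(u)\,du$ is holomorphic for $\operatorname{Re}s>0$ and vanishes at the positive integers. Rotate the path of integration to the positive or negative imaginary axis, according to the sign of $t=\operatorname{Im}s$. This gives $H(s)=O(e^{-\pi|t|/2})$ in each closed vertical strip of the half-plane. By (8) it also gives

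$$
|H(r+\tfrac12+\mathrm it)|\le C(C_1/\sigma_r)^re^{-\pi|t|/2}.
$$

For $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$, define

$$
\beta(\zeta)=\zeta^{3/2}\int_{\operatorname{Re}s=1/2}\frac{H(s)\,\zeta^{-3s}}{(s+1)^2\sin\pi s}\,ds .
$$

The integral converges absolutely, because $H(s)/\sin\pi s$ decays like $e^{-3\pi|t|/2}$ and $|\zeta^{-3s}|\le|\zeta|^{-3\operatorname{Re}s}e^{3\pi|t|/2}$. The integrand has no poles in $\operatorname{Re}s>0$. Moving the line to $\operatorname{Re}s=r+1/2$ gives

$$
|\beta(\zeta)|\le C\left(\frac{C_1}{\sigma_r|\zeta|^3}\right)^r\qquad(r\ge0).
$$

Thus $\beta$ is bounded and holomorphic in the right half-plane, and continuous up to the boundary away from zero. Choosing $r=N(|\zeta|^3/(eC_1))$ gives $\log|\beta(\mathrm it)|\le C-N(|t|^3/(eC_1))$. Moreover,

$$
\int_1^\infty N\!\left(\frac{t^3}{eC_1}\right)\frac{dt}{t^2}=\sum_i\min\left\{1,\left(\frac{\sigma_i}{eC_1}\right)^{1/3}\right\}=\infty .
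$$

A bounded holomorphic function on the half-plane with $\int\log|\beta(\mathrm it)|(1+t^2)^{-1}dt=-\infty$ vanishes identically (Koosis, 1988, Chapter III). So $\beta=0$. Uniqueness of Fourier transforms gives first $H=0$ and then $h=0$. ∎

**Lemma 3.** *If models in $\mathcal M(\sigma)$ and $\mathcal M(\tilde\sigma)$ have the same one-read law, then $\sigma_i/\tilde\sigma_i$ is bounded above and away from zero.*

*Proof.* For a species that is good at $y$, Cauchy–Schwarz and conditional independence give

$$
\frac{E(P_i\mid y)}{\sigma_i}\ge\frac{E(M_i\mid y)^2}{E(M_iT\mid y)}\ge\frac{E(M_i\mid y)^2}{\sigma_1E(M_i^2\mid y)+E(M_i\mid y)E(T\mid y)}\ge c(y)>0 .
$$

By Jensen's inequality and Fatou's lemma, the averages over $i\le k$ of $\min(1,EP_i/\sigma_i)$ have a positive lower limit. Hence $EP_i\ge c\sigma_i$ on a set of positive lower density.

On the other hand, $EP_i\le\tilde\sigma_i\|\tilde M_i\|_2\|1/\tilde T\|_2$. By (R1), it follows that $\sigma_k\le C\tilde\sigma_k$ on a set of positive lower density. This set meets $(i,Ci]$ for all large $i$. Monotonicity and (2) then give $\sigma_i\le C\tilde\sigma_i$ for all $i$. The reverse bound is symmetric. ∎

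*Proof of Theorem 1(a).* By Lemma 3 we may take both models in $\mathcal M(\sigma)$. Multiplying all abundances by a positive function $t(Y)$ with $t,1/t\in\mathcal R$ preserves (R1)–(R3), by Hölder's inequality. It replaces $m_r$ by $t^{-r}m_r$. Taking $t=m_3/m_2$ in each model, we may assume that

$$
m_2=m_3,\qquad\tilde m_2=\tilde m_3. \tag{9}
$$

**1. Limits along rare species.** Call a sequence $i_k\to\infty$ *tame* if $EM_{i_k}^p$ and $E\tilde M_{i_k}^p$ are bounded in $k$ for every $p$. Every set $S$ of upper density $\delta>0$ contains a tame sequence. To see this, use (R1) to choose bounds on the $p$th moments, $p=1,2,\ldots$, whose exceptional sets have upper densities summing to less than $\delta$. Then choose increasing indices $i_k\in S$, all of whose moments are finite, such that $i_k$ satisfies the first $k$ bounds in both models.

Along a tame sequence, the $r$th cumulants are bounded in every $L^p$. A subsequence of $(c_{r,i_k},\tilde c_{r,i_k})$ therefore converges weakly in every $L^p$, $1<p<\infty$. Let $\mathcal C_r\subset\mathcal R\times\tilde{\mathcal R}$ be the set of all such limits.

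By (R3), no nonzero $h\in L^p(\mu)$ with $p>1$ is orthogonal to all first coordinates of $\mathcal C_r$. By duality, these coordinates span a dense subspace of every $L^p(\mu)$, $p<\infty$. The same holds for the second coordinates in $L^p(\tilde\mu)$.

**2. A space on which the two models agree.** Multiply elements of $\mathcal L\times\tilde{\mathcal L}$ coordinatewise, and put

$$
\Delta(a,\tilde a)=\int a\,d\pi-\int\tilde a\,d\tilde\pi,\qquad\mathbf k_i=(\kappa_i,\tilde\kappa_i).
$$

Call a linear subspace $\mathcal G$ *matched* if $\Delta$ vanishes on every product of two or three factors in which each factor is an element of $\mathcal G$ or some $\mathbf k_i$, with no index $i$ repeated. By (4), the zero subspace is matched. By Zorn's lemma we may fix a maximal matched subspace $\mathcal G$. It has the following closure property.

> (C) Suppose $\mathbf b\in\mathcal L\times\tilde{\mathcal L}$ is the weak limit in $L^2(\pi)\times L^2(\tilde\pi)$ of $t_k\mathbf k_{i_k}+\mathbf a_k$, where $t_k\in\mathbb R$, $\mathbf a_k\in\mathcal G$ and $i_k\to\infty$. Then $\mathbf b\in\mathcal G$.

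By maximality, it suffices to show that $\mathcal G+\mathbb R\mathbf b$ is matched. Use induction on the number of factors equal to $\mathbf b$. Replace one such factor by $t_k\mathbf k_{i_k}+\mathbf a_k$. For large $k$ the index $i_k$ does not occur among the other factors, so $\Delta$ vanishes by the induction hypothesis. The product of the other factors is square integrable, so we may pass to the limit. This proves (C). The case $t_k=0$ is included.

**3. The latent spaces agree.** By Lemma 1(ii), along a tame sequence

$$
\mathbf k_i/\sigma_i=(uc_{1,i},u\tilde c_{1,i})+O(\sigma_i)
$$

in $L^2(\pi)\times L^2(\tilde\pi)$. Thus (C) gives $(uf,u\tilde f)\in\mathcal G$ for every $(f,\tilde f)$ in the span of $\mathcal C_1$.

Put $\nu=m_2\mu$ and $\tilde\nu=\tilde m_2\tilde\mu$. By (9), any three such pairs satisfy

$$
\int f_1f_2\,d\nu=\int\tilde f_1\tilde f_2\,d\tilde\nu,\qquad\int f_1f_2f_3\,d\nu=\int\tilde f_1\tilde f_2\tilde f_3\,d\tilde\nu .
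$$

We now construct an isometry that preserves products, a device also used, with fourth moments, by Bergenstråhle et al. (2026). By Lemma 1(i), the density statements of Step 1 hold for $\nu$ and $\tilde\nu$. The first identity therefore shows that $f\mapsto\tilde f$ extends to a unitary map $U:L^2(\nu)\to L^2(\tilde\nu)$. The second shows that $U(f_1f_2)=Uf_1\cdot Uf_2$.

This relation extends to all $f_1,f_2\in L^4(\nu)$. Indeed, under approximation in $L^4$, its left side converges in $L^2$ and its right side in $L^1$. Hence $U$ maps indicators to indicators, preserving measures and intersections. Since $U$ is onto, it gives an isomorphism of measure algebras. For standard Borel spaces, every such isomorphism is induced by a measure-preserving bijection between sets of full measure (von Neumann, 1932).

We may therefore identify the two latent spaces so that $\nu=\tilde\nu$ and $U$ is the identity. Then $\lambda=d\tilde\mu/d\mu=m_2/\tilde m_2$ is positive. By Lemma 1(i), $\mathcal R=\tilde{\mathcal R}$ and $\lambda\in\mathcal R$. Property (C) gives $(uf,uf)\in\mathcal G$ for all $f\in\mathcal R$.

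**4. All moments agree.** Let $\mathcal P_r$ consist of the polynomials $\sum_{s=1}^rf_s(y)u^s$ with $f_s\in\mathcal R$. We show by induction that $(p,p)\in\mathcal G$ for every $p\in\mathcal P_r$. Step 3 is the case $r=1$.

Assume the claim for $r$. Apply $\Delta$ to products of these pairs, with arbitrary coefficients. For almost every $y$ we obtain

$$
m_s=\lambda\tilde m_s\quad(2\le s\le3r),\qquad\int\kappa_iu^s\,d\pi_y=\lambda\int\tilde\kappa_iu^s\,d\tilde\pi_y\quad(1\le s\le r). \tag{10}
$$

For each $y$, let $\Pi$ be the orthogonal projection onto the span of $u,\ldots,u^r$ in $L^2(\pi_y)$. Define $\tilde\Pi$ likewise. By (10), and since $2r+1\le3r$, the normal equations in the two models differ only by the factor $\lambda$. Together with Lemma 1(i), this gives

$$
\Pi\kappa_i=\tilde\Pi\tilde\kappa_i\in\mathcal P_r,\qquad\Pi u^{r+1}=\tilde\Pi u^{r+1}\in\mathcal P_r .
$$

Put $q=u^{r+1}-\Pi u^{r+1}$. Apply Lemma 1(ii) to order $r+1$, and use that $1-\Pi$ and $1-\tilde\Pi$ are contractions. Along a tame sequence,

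$$
\frac{(-1)^rr!}{\sigma_i^{r+1}}\left\{\mathbf k_i-(\Pi\kappa_i,\Pi\kappa_i)\right\}=(c_{r+1,i}\,q,\ \tilde c_{r+1,i}\,q)+O(\sigma_i)
$$

in $L^2(\pi)\times L^2(\tilde\pi)$. By (C), $(fq,\tilde fq)\in\mathcal G$ for every $(f,\tilde f)\in\mathcal C_{r+1}$.

It remains to show that $f=\tilde f$. Define the positive functions

$$
J=\int q^2\,d\pi_y=\int qu^{r+1}d\pi_y,\qquad\tilde J=\lambda\int q^2\,d\tilde\pi_y=\lambda\int qu^{r+1}d\tilde\pi_y .
$$

Both belong to $\mathcal R$. Apply $\Delta$ to the triple product $(fq,\tilde fq)(hu,hu)(u^r,u^r)$, with $h\in\mathcal R$ arbitrary. This gives $fJ=\tilde f\tilde J$.

Now take another pair $(f_1,\tilde f_1)\in\mathcal C_{r+1}$ and apply $\Delta$ to $(fq,\tilde fq)(f_1q,\tilde f_1q)$. We get

$$
\int ff_1J\,d\mu=\int\tilde f\tilde f_1\tilde J\,d\mu=\int\tilde ff_1J\,d\mu .
$$

The functions $f_1$ span a dense subspace of $L^2(\mu)$, so $f=\tilde f$.

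The map $f\mapsto(fq,fq)$ is continuous from $L^4(\mu)$ to $L^2(\pi)\times L^2(\tilde\pi)$. By Step 1 and (C), $(fq,fq)\in\mathcal G$ for all $f\in\mathcal R$. Since $q$ is monic, the induction is complete, and (10) holds for every $r$.

**5. The conditional laws agree.** Fix $y$ outside a null set, and define

$$
h_0(z)=z\{\Lambda(z\mid y)-\lambda(y)\tilde\Lambda(z\mid y)\},
$$

$$
h_i(z)=z\{E(A_ie^{-zT}\mid y)-\lambda(y)E(\tilde A_ie^{-z\tilde T}\mid y)\}\qquad(i\ge1).
$$

On the positive axis, $h_i=\kappa_i\Lambda-\lambda\tilde\kappa_i\tilde\Lambda$. By (10), all moments of $h_0$ and $h_i$ vanish. By Lemma 1(iii), these functions satisfy the bound in Lemma 2; the factor $z$ is absorbed using (2). Hence they vanish identically.

Letting $z\to0$ in $h_0(z)/z$ gives $\lambda=1$. So $\mu=\tilde\mu$ and $\Lambda=\tilde\Lambda$. Then $h_i=0$ gives $\kappa_i=\tilde\kappa_i$, and integration gives $\varphi_i=\tilde\varphi_i$. The rescaled models thus have the same conditional laws. Undoing the rescaling in (9) proves equivalence. ∎

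### S2 Regularity of the mixed effects model

*Proof of Proposition 1.* Put $\eta_i(y)=\langle X_i,y\rangle+\langle v_i,w\rangle$. Let $a_r(\eta)$ and $c_r(\eta)$ be the $r$th moment and cumulant of $g(\eta+\epsilon)W$. Both are continuous and of polynomial growth, and $c_{r,i}(y)=c_r(\eta_i(y))$.

**1. Moments.** For each $p$ there is $k$ such that

$$
E(M_i^p\mid y)\le C(1+\|\theta_i\|)^k(1+\|y\|)^k .
$$

Markov's inequality for the empirical distribution of the loadings gives the density condition in (R1). Summation by parts gives $\sum_i\sigma_i(1+\|\theta_i\|)^k\le C\sum_i\sigma_i$. Hence $E(T\mid Y)$ has all moments.

For each closed orthant of $\mathbb R^K$, consider the species with $X_i$ in that orthant and $\langle v_i,w\rangle>0$. They have positive lower density. If $y$ lies in the same orthant, they satisfy $\eta_i(y)\ge0$. Thus

$$
\varphi_i(u\mid y)\le Ee^{-g(\epsilon)W}<1\qquad\text{whenever }\sigma_iu\ge1 .
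$$

There are finitely many orthants, so $\Lambda(u\mid y)\le Ce^{-cN(u)}$ uniformly in $y$. By (2), $T>0$ almost surely and $1/T$ has all moments.

**2. Residual variation.** Fix $y$. The species with $\|\theta_i\|<1$ have positive lower density, and their $\eta_i(y)$ lie in a compact interval. On this interval $c_2$ is bounded away from zero and $a_3$ is bounded. This proves (R2).

**3. Pervasiveness.** We first show that $c_r$ is not a polynomial. The score is positive with probability $\Phi(\eta)$. Hölder's inequality therefore gives $a_s\le\Phi(\eta)^{1-s/r}a_r^{s/r}$ for $s\le r$. In the expression of a cumulant in terms of moments, every term other than $a_r$ is then $O(\Phi(\eta)a_r)$. So $c_r\sim a_r$ as $\eta\to-\infty$. Since $a_r$ is positive and tends to zero there, $c_r$ is not a polynomial. Consequently, the support of its distributional Fourier transform contains some $\omega\ne0$.

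The rest is a Fourier version of the density theorem for nonpolynomial ridge functions (Leshno et al., 1993). Let $h\in L^p(\mu)$ with $p>1$, and consider the continuous function

$$
\Psi(x,b)=E\{h(Y)c_r(\langle x,Y\rangle+b)\}.
$$

Suppose that $\Psi$ vanishes identically. For each $x$, take the Fourier transform in $b$. The product of $\hat c_r$ with the smooth function $s\mapsto E\{h(Y)e^{\mathrm is\langle x,Y\rangle}\}$ is zero, so this function vanishes at $s=\omega$. Since $x$ is arbitrary, the Fourier transform of the measure $h\mu$ vanishes, and $h=0$.

If $h\ne0$, then $|\Psi|$ is therefore bounded away from zero on some nonempty open set. Because $w\ne0$ and the loadings are spread, $(X_i,\langle v_i,w\rangle)$ lies in that set for a set of indices of positive lower density. This proves (R3). ∎
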